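\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage[parfill]{parskip}
\usepackage[round,authoryear]{natbib}
\usepackage{algorithm,algorithmic,tabularx}
\usepackage[colorlinks]{hyperref}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\nl}{n_{\mathrm{loc}}}
\newcommand{\nc}{n_{\mathrm{cen}}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Differentially Private Risk Minimization with Arbitrary\\ Input Perturbation: When the Two Privacy Costs Add}
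\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In input perturbation, each data contributor randomizes her example once, and the model learned from the reports must be much more private than the reports themselves. We bound the cost of this double requirement for every bounded loss and an arbitrary local randomizer. Suppose that $\nl$ reports suffice for excess risk $\alpha$ with confidence $1-\beta$ when the model is not protected, and that $\nc$ raw examples suffice for a differentially private curator. We show that $O((1+R/\log(1/\beta))(\nl+\nc))$ reports of the same kind suffice for a model with pure differential privacy, at the price of a logarithmic factor in the excess risk. Here $R$ is the representation dimension, which is at most the logarithm of the number of parameters and is $\tilde O(d)$ for Lipschitz losses in dimension $d$. At high confidence, therefore, the two costs add. We also show that the overhead at lower confidence is optimal in the worst case, up to logarithmic factors. For a certain convex Lipschitz loss, either guarantee alone needs $O(d)$ contributors, while the two together need $\Omega(d^2/\log d)$, whichever randomizers are used.
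\end{abstract}

\section{Introduction}

Differential privacy~\citep{DMNS06} limits what a published model reveals about any one training example. Its cost in empirical risk minimization (ERM) is well understood when a trusted curator holds the raw data~\citep{CMS11,BST14}. Local privacy~\citep{KLNRS11,DJW13} protects an earlier stage: each contributor randomizes her example before the database sees it. Strong local privacy is expensive. It is therefore natural to ask for a moderate guarantee against the database together with a strong guarantee against the users of the model.

\citet{FTS17} posed this problem for contributors who report only once, and named their solution \emph{input perturbation}. Each contributor adds Gaussian noise to the coefficients of her loss, and the same noise makes the learned model private. The loss must be quadratic, and other losses were left open. The noise level is also dictated by the privacy of the model, so the two guarantees cannot be chosen separately.

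This paper studies the general question. Suppose that $\nl$ contributors suffice when only the data are protected, and $\nc$ suffice when only the model is protected. How many are needed to protect both? The maximum of the two optimal sample sizes is a lower bound. The generic constructions either multiply the two costs or are exponential in the local privacy parameter (Table~\ref{tab:compare}). Up to a logarithmic factor in accuracy, we show that the answer at high confidence is the sum, and we find the worst-case overhead at lower confidence.

\begin{table}[t]
\centering\small
\caption{Ways to protect both the data and the model with one report per contributor. The local and central privacy parameters are $\epsilon_0$ and $\epsilon$, the excess risk is $\alpha$, and $\beta$ is the failure probability. Constants are omitted. Line 1 concerns empirical risk. Lines 4 and 5 lose a logarithmic factor in $\alpha$.}
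\label{tab:compare}
\begin{tabularx}{\textwidth}{X|X|X|l|l}
\hline
Method & Randomizer & Loss & Model & Contributors\\
\hline\hline
\citet{FTS17} & Gaussian, set by $\epsilon$ and $n$ & quadratic & $(\epsilon,\delta)$-DP & $\sqrt{d\log(1/\delta)}/(\alpha\epsilon)$\\
\hline
Shuffling & any $\epsilon_0$-private & any & $(\epsilon,\delta)$-DP & $\nl+e^{\epsilon_0}\log(1/\delta)/\epsilon^2$\\
\hline
Subsample and aggregate & any & convex, Lipschitz & $\epsilon$-DP & $\nl\cdot d/(\alpha\epsilon)$\\
\hline
Theorem~\ref{th:main} & any & any bounded & $\epsilon$-DP & $\bigl(1+\frac{R}{\log(1/\beta)}\bigr)(\nl+\nc)$\\
\hline
Corollary~\ref{cor:lip} & any & Lipschitz & $\epsilon$-DP & $d\log(1/\alpha)\bigl(\nl+\frac1{\alpha\epsilon}\bigr)$\\
\hline
\end{tabularx}
\end{table}

{\bfseries Related Work.}
Learning from one locally private report per person has been studied by \citet{STU17}, \citet{WGSX20}, \citet{DF20} and \citet{DMPT26}, among others. These works concern $\nl$ and do not seek a stronger guarantee for the model. \citet{Kang20} study Gaussian input noise followed by gradient descent.

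Two general tools give both guarantees. Shuffling the reports amplifies $\epsilon_0$-local privacy, but only once the number of contributors exceeds about $e^{\epsilon_0}$~\citep{EFMRTT19,FMT21}. Subsample and aggregate~\citep{NRS07} runs the local protocol on many separate groups and combines the results privately. It takes no credit for the contributors' noise. The closest additive bound that we know is due to \citet{CSOK23}. For mean and frequency estimation, they show that the randomness of specially designed compression schemes pays for part of the central noise. The hybrid model of \citet{BKNSS20} asks a different question, since there each person receives only one of the two guarantees.

Our proofs use several known ideas. Tests between convex sets of distributions go back to \citet{LeCam73} and \citet{Birge83}; see also \citet{GJN15}. Enlarging the sets by contamination is due to \citet{Huber65}. Private tests and private selection by tests appear in \citet{CKMSU19} and \citet{BKSW19}, and our selection rule is a variant of the exponential mechanism~\citep{MT07}. \citet{AUZ23} and \citet{HKMN23} turn robust estimators of a parameter into private ones. \citet{DL91} showed that two-point arguments govern the estimation of linear functionals over convex models. \citet{CR25} characterize interactive locally private learning through a decision-estimation coefficient and relate it to the representation dimension of \citet{BNS13}.

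{\bfseries Our Contribution.}
Our main result (Theorem~\ref{th:main}; Table~\ref{tab:compare}, line 4) adds model privacy to any distribution-free protocol in which each contributor reports once. The local guarantee is unchanged. The loss may be non-convex and non-smooth, and the size of the examples and reports does not enter the bound. The comparison is with the best curator for the given loss, so any fast rate of the curator is retained. When $\beta\le e^{-R}$, the number of contributors is $O(\nl+\nc)$.

The proof has two main steps. First, the reports need not allow the database to estimate the risk of a given parameter, so there is no obvious score to privatize. We prove that learnability alone yields a family of models whose quality can be certified by averages of the reports (Lemmas~\ref{lem:decoder} and~\ref{lem:tests}). Second, one report can move these averages substantially. We show that their effect on the published model is small once the contributor's own noise is taken into account (Theorem~\ref{th:privacy}). This extends to arbitrary noise the idea of \citet{FTS17} that local noise should count toward model privacy.

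Our second result (Theorem~\ref{th:lower}) shows that the two guarantees can interfere. For a convex Lipschitz loss, their joint cost is nearly the product of their separate costs. We know of no earlier separation of this kind. It shows that the overhead in Theorem~\ref{th:main} cannot be improved by more than logarithmic factors.

The results concern sample size, and the algorithm is not computationally efficient in general. The proofs are in the appendix.

\section{Problem Definition and Preliminary}

Let $\cZ$ be the domain of examples, $\cW$ a finite set of parameters, and $\ell:\cW\times\cZ\to[0,1]$ a loss. Continuous parameter sets are treated in Section~\ref{sec:balance}. All spaces are standard Borel and logarithms are natural. A \emph{model} is a probability vector $p$ on $\cW$, that is, a randomized predictor. We identify $w\in\cW$ with its point mass. For a finite measure $P$ on $\cZ$, define the risk, the optimal risk and the excess risk by
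\[
J(p;P)=\sum_w p(w)\int\ell(w,z)\,dP(z),\qquad J^*(P)=\min_wJ(w;P),\qquad \cE(p;P)=J(p;P)-J^*(P).
\]

A \emph{one-shot protocol} proceeds as follows.
\begin{enumerate}
\item A randomizer $\cM$ is announced.
\item Contributor $i$ sends a report $\tilde z_i\sim\cM(z_i)$, drawn with her own coins, and takes no further part.
\item The database computes a model from the reports and publishes it.
\end{enumerate}
We also allow a shared random seed $s$, in which case everyone uses a randomizer $\cM_s$. For such a protocol, $\cM$ denotes the randomizer that draws a fresh seed and outputs $(s,\cM_s(z))$. We write $\cM P$ for the law of a report when $z\sim P$. We assume that all the laws $\cM(z)$ have densities with respect to one probability measure. This holds for pure local privacy, for Gaussian noise, and for countable report spaces.

{\bfseries Model privacy.}
\begin{definition}
A randomized map $\mathcal{A}$ on $\cZ^n$ is $(\epsilon,\delta)$-differentially private (DP) if $\Pr[\mathcal{A}(D)\in S]\le e^\epsilon\Pr[\mathcal{A}(D')\in S]+\delta$ for every event $S$ and all datasets $D,D'$ that differ in one example. We write $\epsilon$-DP when $\delta=0$.
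\end{definition}
For a protocol, $\mathcal{A}$ is the whole map from the raw examples to the published model, so the probability includes the contributors' coins. As in \citet{FTS17}, this guarantee assumes that the database does not publish the reports.

{\bfseries Data privacy.}
\begin{definition}
A protocol is $(\epsilon_0,\delta_0)$-locally private if each of its randomizers is $(\epsilon_0,\delta_0)$-DP as a map on one example. We write $\epsilon_0$-locally private when $\delta_0=0$.
\end{definition}

{\bfseries Utility.}
A procedure is \emph{$(\alpha,\beta)$-accurate} if, for every distribution $P$ on $\cZ$, its output $p$ on independent examples from $P$ satisfies $\cE(p;P)\le\alpha$ with probability at least $1-\beta$. Unless stated otherwise, $\alpha,\epsilon\in(0,1]$, $\beta\in(0,1/16]$, and $L=\log(1/\beta)$.

We measure the size of $\cW$ by a version of the representation dimension~\citep{BNS13,CR25}.
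\begin{definition}\label{def:R}
$R$ is the least number for which some distribution $\pi$ on $\cW$ satisfies $\pi\{w:\cE(w;P)\le2\alpha\}\ge e^{-R}$ for all distributions $P$.
\end{definition}
The uniform distribution gives $R\le\log|\cW|$. An $(\alpha,\beta)$-accurate, $\epsilon_0$-locally private protocol with $\nl$ contributors gives $R\le\epsilon_0\nl+1$. To see this, let $\pi$ be its average output on any fixed dataset. Under $P$, the output puts expected mass at least $(1-\beta)/2>1/e$ on the parameters with excess risk at most $2\alpha$, and changing all the examples changes this mass by a factor of at most $e^{\epsilon_0\nl}$.

\section{Model Privacy for Arbitrary Input Perturbation}

Given a randomizer $\cM$, we construct a learning rule for the database with three properties.
\begin{itemize}
\item (data privacy) The contributors run $\cM$ and reveal nothing else.
\item (model privacy) The published model is $\epsilon$-DP, where $\epsilon$ is chosen independently of $\cM$.
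\item (utility) The number of contributors is governed by $\nl+\nc$.
\end{itemize}

\subsection{Structure of Learnable Losses}\label{sec:structure}

Call two distributions \emph{$\gamma$-compatible} if some model has excess risk at most $\gamma$ under both. We compare laws of reports by the triangular discrimination
\[
\Delta(\mu,\mu')=\frac14\int\frac{(d\mu-d\mu')^2}{d\mu+d\mu'},
\]
which is symmetric and jointly convex. The construction needs numbers $\kappa_0\in(0,1/4]$ and $\lambda\in(0,1]$ with the following properties.
\begin{itemize}
\item[(A1)] If $\Delta(\cM P,\cM P')\le\kappa_0$, then $P$ and $P'$ are $\alpha$-compatible.
\item[(A2)] If $\TV(P,P')\le\lambda$, then $P$ and $P'$ are $\alpha$-compatible.
\end{itemize}
The local protocol and the curator enter only through the next lemma.

\begin{lemma}\label{lem:twopoint}
If a one-shot protocol with randomizer $\cM$ and $\nl$ contributors is $(\alpha,\beta)$-accurate, then (A1) holds with $\kappa_0=\min\{1/4,\,L/(20\nl)\}$. If an $(\epsilon,\delta)$-DP algorithm on $\nc$ raw examples is $(\alpha,\beta)$-accurate and $\delta\le\epsilon\beta$, then (A2) holds with $\lambda=\min\{1,\,L/(4\epsilon\nc)\}$. Moreover, (A2) always holds with $\lambda=\alpha/2$.
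\end{lemma}

Assume (A1) and (A2) from now on. The \emph{cell} of a parameter $w$ is $\cC_w=\{P:\cE(w;P)\le2\alpha\}$. Fix $\pi$ as in Definition~\ref{def:R}. We may assume that every $w$ in its support has a nonempty cell, and we define the objects below only for such $w$. Let $\cN_w$ be the set of distributions $P_3$ for which there is a chain
\begin{equation}\label{eq:chain}
P_0\in\cC_w,\qquad\TV(P_0,P_1)\le\lambda,\qquad\Delta(\cM P_1,\cM P_2)\le\kappa_0,\qquad\TV(P_2,P_3)\le\lambda.
\end{equation}
Both $\cC_w$ and $\cN_w$ are convex. Informally, $\cN_w$ contains the distributions that a private analysis of the reports could confuse with some member of $\cC_w$. The parameter $w$ itself may be poor on $\cN_w$. The key fact is that a single substitute works on the whole set.

\begin{lemma}\label{lem:decoder}
There are a number $G=O\bigl(\alpha\log\frac{R+2}{\alpha}\bigr)$ and models $p_w$ such that $\cE(p_w;P)\le G$ for all $P\in\cN_w$.
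\end{lemma}

Conditions (A1) and (A2) speak only about pairs of nearby distributions, whereas $\cN_w$ can be wide. The proof first shows that the concave function $J^*$ is nearly affine on the middle part of every segment in $\cN_w$. A martingale then splits any mixture into its components in logarithmically many such steps.

We next test whether $p_w$ is safe to publish. For $v\in\cW$, let
\[
\cB_{w,v}=\{P:J(p_w;P)-J(v;P)>G\}.
\]
This set is convex and disjoint from $\cN_w$. For a function $g$ of a report, write $g^\pm(z)=\E[g(\tilde z)\pm g(\tilde z)^2]$, where $\tilde z\sim\cM(z)$.

\begin{lemma}\label{lem:tests}
Let $0<\kappa\le\kappa_0$. For every $w,v$ there are a function $g=g_{w,v}$ with values in $[-1/2,1/2]$ and a number $\tau=\tau_{w,v}$ such that
\begin{enumerate}
\item[(i)] $\int g^+dP\le\tau-\kappa/2$ for all $P\in\cC_w$;
\item[(ii)] $\int g^-dP\ge\tau+\kappa/2$ for all $P\in\cB_{w,v}$;
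\item[(iii)] $g^+(z)-g^-(z')\le\kappa/\lambda$ for all $z,z'\in\cZ$.
\end{enumerate}
\end{lemma}

\subsection{The Method}

Algorithm~\ref{al:collect} is the contributors' side and Algorithm~\ref{al:learn} is the database's side. A large value of $S_{w,v}$ is evidence against $P\in\cC_w$, and it lowers the chance that $w$ is selected. The objects $\pi,p_w,g_{w,v},\tau_{w,v}$ do not depend on the data.

\begin{algorithm}[ht]
\caption{Data collection}\label{al:collect}
\begin{algorithmic}[1]
\STATE Contributor $i$ draws $\tilde z_i\sim\cM(z_i)$. If $\cM$ involves a seed, she draws her own.
\STATE She sends $\tilde z_i$ to the database.
\end{algorithmic}
\end{algorithm}

\begin{algorithm}[ht]
\caption{Model learning}\label{al:learn}
\begin{algorithmic}[1]
\STATE Set $\kappa=\min\{\kappa_0,\epsilon\lambda/36\}$ and take $p_w,g_{w,v},\tau_{w,v}$ from Lemmas~\ref{lem:decoder} and~\ref{lem:tests}.
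\STATE Compute $S_{w,v}=\sum_{i=1}^n\bigl(g_{w,v}(\tilde z_i)-\tau_{w,v}\bigr)$.
\STATE Draw $\hat w$ with probability proportional to $\Omega_w=\pi(w)\big/\bigl(1+\sum_v\pi(v)e^{S_{w,v}}\bigr)$.
\STATE Publish $p_{\hat w}$.
\end{algorithmic}
\end{algorithm}

\subsection{Privacy of the Method}

{\bfseries Data privacy.}
If the original protocol is $(\epsilon_0,\delta_0)$-locally private, so is Algorithm~\ref{al:collect}, by averaging over the seed. If there is no seed, the contributors do exactly what they did before.

{\bfseries Model privacy.}
\begin{theorem}\label{th:privacy}
For every $n$, Algorithms~\ref{al:collect} and~\ref{al:learn} together are $\epsilon$-DP. The guarantee for a contributor holds even conditionally on all the other reports.
\end{theorem}

One report can change the selection probabilities by a constant factor, so the usual sensitivity argument does not give this result. We instead expand each probability to second order in the values $g_{w,v}(\tilde z_i)$ and average over the contributor's noise. Property (iii) bounds both the change in the first-order term and the size of the second-order term.

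The database does not need its own randomness. Each contributor can append a uniform number in $[0,1)$ to her report, and the sum of these numbers modulo one can drive Step 3.

\subsection{Utility Analysis}

\begin{lemma}\label{lem:utility}
Let the $n$ examples be drawn independently from $P$, or let them be fixed with empirical distribution $P$. In both cases,
\[
\Pr\bigl[\cE(p_{\hat w};P)>G+2\alpha\bigr]\le3\exp(2R-n\kappa/2).
\]
\end{lemma}

Together with Lemma~\ref{lem:twopoint}, this gives the main theorem.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Suppose that a one-shot protocol with randomizer $\cM$ and $\nl$ contributors is $(\alpha,\beta)$-accurate. Suppose also that an $(\epsilon,\delta)$-DP algorithm on $\nc$ raw examples is $(\alpha,\beta)$-accurate, where $\delta\le\epsilon\beta$. Then for every
\[
n\ge C\Bigl(1+\frac{R}{\log(1/\beta)}\Bigr)(\nl+\nc),
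\]
Algorithms~\ref{al:collect} and~\ref{al:learn} keep the local privacy of the protocol, are $\epsilon$-DP, and are $\bigl(C\alpha\log\frac{R+2}{\alpha},\,\beta\bigr)$-accurate. The same accuracy bound holds for the excess empirical risk on every fixed dataset. Without the assumption on the curator, the conclusions hold with $\nc$ replaced by $\log(1/\beta)/(\alpha\epsilon)$.
\end{theorem}

A protocol with both guarantees is itself a local protocol, and a curator can simulate it. It therefore needs at least half the sum of the two optimal sample sizes at its accuracy. For $\beta\le e^{-R}$, Theorem~\ref{th:main} matches this bound for every loss, apart from the logarithmic factor in accuracy.

At $\beta=1/16$, the inequality $R\le\epsilon_0\nl+1$ gives a bound that does not mention the parameter set at all. Every accurate $\epsilon_0$-locally private protocol can be made $\epsilon$-DP with $O\bigl((\epsilon_0\nl+1)(\nl+1/(\alpha\epsilon))\bigr)$ contributors. This is polynomial in $\epsilon_0$, whereas the bound from shuffling is exponential.

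If the original protocol gives different randomizers to different contributors, let $\cM$ also choose one of them uniformly and report its index. The theorem then holds with $\nl$ replaced by $L\nl$; see the end of Appendix~\ref{app:twopoint}.

\subsection{Balancing the Two Guarantees}\label{sec:balance}

Call a problem \emph{Lipschitz} if $\cW$ is a closed subset of a Euclidean ball of radius $2$ in $\mathbb{R}^d$, and $\ell\in[0,1]$ is $1$-Lipschitz in $w$. After rounding to an $\alpha$-net, Theorem~\ref{th:main} applies with $R\le d\log(5/\alpha)$. We also have the following form.

\begin{corollary}\label{cor:lip}
For a Lipschitz problem, suppose that a one-shot protocol with $\nl$ contributors is $(\alpha,1/16)$-accurate. Then the same randomizer supports an $\epsilon$-DP, $(\alpha',\beta)$-accurate protocol with
\[
n=O\Bigl(\bigl(d\log\tfrac5\alpha+\log\tfrac1\beta\bigr)\bigl(\nl+\tfrac1{\alpha\epsilon}\bigr)\Bigr),\qquad\alpha'=O\bigl(\alpha\log\tfrac{5d}\alpha\bigr).
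\]
If $\cW$ and $\ell(\cdot,z)$ are convex, then $\alpha'=O(\alpha\log\frac5\alpha)$ and the model can be a single parameter.
\end{corollary}

Thus, if $n$ reports allow excess risk $r(n)$ without model privacy, then with it they allow
\[
\tilde O\Bigl(r\Bigl(\frac{n}{Cd\log n}\Bigr)+\frac{d}{\epsilon n}\Bigr).
\]
The local guarantee appears only in the first term. The central guarantee appears only in the second, which is the optimal rate for convex Lipschitz ERM under pure differential privacy~\citep{BST14}. For example, $r(n)=n^{-1/2}$ gives $\tilde O(\sqrt{d/n}+d/(\epsilon n))$, where line 3 of Table~\ref{tab:compare} gives $(d/(\epsilon n))^{1/3}$.

\section{Lower Bounds}

One might hope to remove the factor $1+R/L$ by redesigning the randomizer. This is impossible, even for convex losses.

\begin{theorem}\label{th:lower}
For every sufficiently large $d$ there is a convex Lipschitz problem in $\mathbb{R}^d$ with the following properties.
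\begin{enumerate}
\item[(a)] For $1/d\le\alpha\le1$, there are a $d$-locally private one-shot protocol and a $1$-DP algorithm on raw data that are each $(\alpha,\beta)$-accurate with $O\bigl(d\,\alpha^{-2}\log\frac1{\alpha\beta}\bigr)$ examples.
\item[(b)] Every $(10^{-5},1/4)$-accurate one-shot protocol that is both $d$-locally private and $1$-DP needs $\Omega(d^2/\log d)$ contributors. This holds even with a shared seed and a different randomizer for each contributor.
\end{enumerate}
\end{theorem}

At constant $\alpha$ and $\beta$, each guarantee costs $O(d)$ and the two together cost $\Omega(d^2/\log d)$. To compare with Theorem~\ref{th:main}, take $\alpha=c/\log d$ with $c$ small, so that its excess risk is below $10^{-5}$. The overhead must then be at least $d/(L\operatorname{polylog}d)$, while $R=\tilde O(d)$.

In this problem, some contributors hold a table with $d$ entries, and others know which entry matters. Local privacy lets a report be useful for only a constant number of entries, so about one report in $d$ is relevant. A few relevant reports are enough to learn, but a private model needs nearly $d$ of them.

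Theorem~\ref{th:main} also needs accuracy for \emph{all} distributions. Under a promise on the data, the overhead can be exponential.

\begin{proposition}\label{prop:promise}
Let $N$ be a square, let $\cW=\{1,\dots,N\}$, let examples be subsets of size $\sqrt N$, and let $\ell(w,z)=\mathbf 1\{w\notin z\}$. Let $\cM(z)$ be a uniform element of $z$. Suppose that all contributors hold the same example. Then one report gives zero risk, and $O(\log N)$ raw examples suffice for a $1$-DP curator. However, a $1$-DP protocol with randomizer $\cM$ needs $\Omega(N^{1/4})$ contributors to reach expected risk $1/2$.
\end{proposition}

\section{Conclusion}

Data privacy and model privacy can be combined in one round for every bounded loss and an arbitrary randomizer. Up to a logarithmic factor in accuracy, their costs add at high confidence. At lower confidence there is an overhead of order $R/\log(1/\beta)$, which is necessary in the worst case up to logarithmic factors.

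Several questions remain. We do not know whether the logarithmic loss in accuracy is necessary, or whether the same law holds for interactive protocols. Efficient versions of Algorithm~\ref{al:learn} for specific losses would be useful. Finally, our benchmark is population risk. The theorem therefore does not recover empirical rates below the sampling error, such as the one that \citet{FTS17} obtain for quadratic losses with vanishing noise.

\begin{thebibliography}{99}\small
\bibitem[Asi et~al.(2023)]{AUZ23} H.~Asi, J.~Ullman, L.~Zakynthinou. From robustness to privacy and back. ICML, 2023.
\bibitem[Bassily et~al.(2014)]{BST14} R.~Bassily, A.~Smith, A.~Thakurta. Private empirical risk minimization: Efficient algorithms and tight error bounds. FOCS, 2014.
\bibitem[Beimel et~al.(2013)]{BNS13} A.~Beimel, K.~Nissim, U.~Stemmer. Characterizing the sample complexity of private learners. ITCS, 2013.
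\bibitem[Beimel et~al.(2019)]{BKNSS20} A.~Beimel, A.~Korolova, K.~Nissim, O.~Sheffet, U.~Stemmer. The power of synergy in differential privacy: Combining a small curator with local randomizers. arXiv:1912.08951, 2019.
\bibitem[Birg\'e(1983)]{Birge83} L.~Birg\'e. Approximation dans les espaces m\'etriques et th\'eorie de l'estimation. Z.~Wahrsch. Verw. Gebiete 65, 1983.
\bibitem[Bun et~al.(2019)]{BKSW19} M.~Bun, G.~Kamath, T.~Steinke, Z.~S.~Wu. Private hypothesis selection. NeurIPS, 2019.
\bibitem[Canonne et~al.(2019)]{CKMSU19} C.~Canonne, G.~Kamath, A.~McMillan, A.~Smith, J.~Ullman. The structure of optimal private tests for simple hypotheses. STOC, 2019.
\bibitem[Chaudhuri et~al.(2011)]{CMS11} K.~Chaudhuri, C.~Monteleoni, A.~Sarwate. Differentially private empirical risk minimization. JMLR 12, 2011.
\bibitem[Chen and Rakhlin(2025)]{CR25} F.~Chen, A.~Rakhlin. Decision making in changing environments: Robustness, query-based learning, and differential privacy. arXiv:2501.14928, 2025.
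\bibitem[Chen et~al.(2023)]{CSOK23} W.-N.~Chen, D.~Song, A.~\"Ozg\"ur, P.~Kairouz. Privacy amplification via compression. arXiv:2304.01541, 2023.
\bibitem[Dagan and Feldman(2020)]{DF20} Y.~Dagan, V.~Feldman. Interaction is necessary for distributed learning with privacy or communication constraints. STOC, 2020.
\bibitem[Donoho and Liu(1991)]{DL91} D.~Donoho, R.~Liu. Geometrizing rates of convergence, II. Ann. Statist. 19, 1991.
\bibitem[Duchi et~al.(2013)]{DJW13} J.~Duchi, M.~Jordan, M.~Wainwright. Local privacy and statistical minimax rates. FOCS, 2013.
\bibitem[Dufraiche et~al.(2026)]{DMPT26} J.~Dufraiche, P.~Mangold, M.~Perrot, M.~Tommasi. Learning with locally private examples by inverse Weierstrass private stochastic gradient descent. arXiv:2602.16436, 2026.
\bibitem[Dwork et~al.(2006)]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, A.~Smith. Calibrating noise to sensitivity in private data analysis. TCC, 2006.
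\bibitem[Erlingsson et~al.(2019)]{EFMRTT19} \'U.~Erlingsson, V.~Feldman, I.~Mironov, A.~Raghunathan, K.~Talwar, A.~Thakurta. Amplification by shuffling. SODA, 2019.
\bibitem[Fan(1953)]{Fan53} K.~Fan. Minimax theorems. Proc. Natl. Acad. Sci. 39, 1953.
\bibitem[Feldman(2017)]{Feldman17} V.~Feldman. A general characterization of the statistical query complexity. COLT, 2017.
\bibitem[Feldman and Xiao(2014)]{FX14} V.~Feldman, D.~Xiao. Sample complexity bounds on differentially private learning via communication complexity. COLT, 2014.
\bibitem[Feldman et~al.(2021)]{FMT21} V.~Feldman, A.~McMillan, K.~Talwar. Hiding among the clones. FOCS, 2021.
\bibitem[Fukuchi et~al.(2017)]{FTS17} K.~Fukuchi, Q.~K.~Tran, J.~Sakuma. Differentially private empirical risk minimization with input perturbation. arXiv:1710.07425, 2017.
\bibitem[Goldenshluger et~al.(2015)]{GJN15} A.~Goldenshluger, A.~Juditsky, A.~Nemirovski. Hypothesis testing by convex optimization. Electron. J. Stat. 9, 2015.
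\bibitem[Hardt and Talwar(2010)]{HT10} M.~Hardt, K.~Talwar. On the geometry of differential privacy. STOC, 2010.
\bibitem[Hopkins et~al.(2023)]{HKMN23} S.~Hopkins, G.~Kamath, M.~Majid, S.~Narayanan. Robustness implies privacy in statistical estimation. STOC, 2023.
\bibitem[Huber(1965)]{Huber65} P.~Huber. A robust version of the probability ratio test. Ann. Math. Statist. 36, 1965.
\bibitem[Hyers and Ulam(1952)]{HU52} D.~Hyers, S.~Ulam. Approximately convex functions. Proc. Amer. Math. Soc. 3, 1952.
\bibitem[Impagliazzo et~al.(1989)]{ILL89} R.~Impagliazzo, L.~Levin, M.~Luby. Pseudo-random generation from one-way functions. STOC, 1989.
\bibitem[Kang et~al.(2020)]{Kang20} Y.~Kang, Y.~Liu, B.~Niu, X.~Tong, L.~Zhang, W.~Wang. Input perturbation: A new paradigm between central and local differential privacy. arXiv:2002.08570, 2020.
\bibitem[Kasiviswanathan et~al.(2011)]{KLNRS11} S.~Kasiviswanathan, H.~Lee, K.~Nissim, S.~Raskhodnikova, A.~Smith. What can we learn privately? SIAM J. Comput. 40, 2011.
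\bibitem[Le~Cam(1973)]{LeCam73} L.~Le~Cam. Convergence of estimates under dimensionality restrictions. Ann. Statist. 1, 1973.
\bibitem[McSherry and Talwar(2007)]{MT07} F.~McSherry, K.~Talwar. Mechanism design via differential privacy. FOCS, 2007.
\bibitem[Nemirovski et~al.(2009)]{NJLS09} A.~Nemirovski, A.~Juditsky, G.~Lan, A.~Shapiro. Robust stochastic approximation approach to stochastic programming. SIAM J. Optim. 19, 2009.
\bibitem[Nissim et~al.(2007)]{NRS07} K.~Nissim, S.~Raskhodnikova, A.~Smith. Smooth sensitivity and sampling in private data analysis. STOC, 2007.
\bibitem[Smith et~al.(2017)]{STU17} A.~Smith, A.~Thakurta, J.~Upadhyay. Is interaction necessary for distributed private learning? IEEE S\&P, 2017.
\bibitem[Wang et~al.(2020)]{WGSX20} D.~Wang, M.~Gaboardi, A.~Smith, J.~Xu. Empirical risk minimization in the non-interactive local model of differential privacy. JMLR 21, 2020.
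\bibitem[Zinkevich(2003)]{Zin03} M.~Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. ICML, 2003.
\end{thebibliography}

\appendix

\section{Notation}

\begin{center}
\begin{tabular}{l|l}
\hline
Notation & Description\\
\hline\hline
$J,\ J^*,\ \cE$ & risk, optimal risk, excess risk\\
$\cM,\ \cM P$ & randomizer, law of a report\\
$R,\ \pi,\ L$ & representation dimension, its distribution on $\cW$, $\log(1/\beta)$\\
$\kappa_0,\ \lambda$ & radii in (A1) and (A2)\\
$\cC_w,\ \cN_w$ & cell of $w$, its enlargement by chains \eqref{eq:chain}\\
$p_w,\ G$ & substitute for $w$, bound on its excess risk on $\cN_w$\\
$\cB_{w,v}$ & distributions on which $v$ beats $p_w$ by more than $G$\\
$g_{w,v},\ \tau_{w,v},\ \kappa$ & test function, threshold, margin\\
\hline
\end{tabular}
\end{center}

We use the following minimax theorem~\citep{Fan53}. Let $X$ be a compact convex subset of a Hausdorff topological vector space and let $Y$ be a convex set. If $F(x,y)$ is concave and upper semicontinuous in $x$ and convex in $y$, then $\max_x\inf_yF=\inf_y\max_xF$. We also use $1+u\le e^u\le1+u+u^2$ for $|u|\le1$.

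\section{Proof of Lemma~\ref{lem:twopoint}}\label{app:twopoint}

Suppose that $P$ and $P'$ are not $\alpha$-compatible. For an $(\alpha,\beta)$-accurate procedure, let $A$ be the event that its output has excess risk at most $\alpha$ under $P$. Then
\begin{equation}\label{eq:separate}
\Pr\nolimits_P[A]\ge1-\beta,\qquad\Pr\nolimits_{P'}[A]\le\beta.
\end{equation}

\emph{The local protocol.} Let $\rho(\mu,\mu')=\int\sqrt{d\mu\,d\mu'}$ be the Hellinger affinity. By \eqref{eq:separate} and Cauchy--Schwarz, the two output laws have affinity at most $2\sqrt\beta\le\beta^{1/4}$.

Suppose that $\Delta(\cM P,\cM P')\le\kappa_0$. Since $(\sqrt a-\sqrt b)^2\le(a-b)^2/(a+b)$, we have $\rho\ge1-2\Delta$. With $\rho_s=\rho(\cM_sP,\cM_sP')$, this gives $\E_s\rho_s=\rho(\cM P,\cM P')\ge1-2\kappa_0$. By Jensen's inequality, the two joint laws of the seed and all the reports have affinity
\[
\E_s\rho_s^{\nl}\ge(1-2\kappa_0)^{\nl}\ge e^{-4\kappa_0\nl}\ge\beta^{1/5}.
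\]
Post-processing cannot decrease the affinity, so this is a contradiction.

\emph{The curator.} Suppose that $\TV(P,P')\le\lambda$. We change the law of the examples from $P$ to $P'$ one at a time. At one step, let $\varphi(z)$ be the probability of $A$ when the example being changed equals $z$, and put $\psi=\varphi+\delta/(e^\epsilon-1)$. Privacy gives $\sup\psi\le e^\epsilon\inf\psi$. Hence
\begin{equation}\label{eq:group}
\int\psi\,dP\le\bigl(1+\lambda(e^\epsilon-1)\bigr)\int\psi\,dP'\le e^{2\lambda\epsilon}\int\psi\,dP'.
\end{equation}
After $\nc$ steps, \eqref{eq:separate} yields $1-\beta\le e^{2\lambda\epsilon\nc}(\beta+\delta/\epsilon)\le2\sqrt\beta\le1/2$, a contradiction.

Finally, an optimal parameter for $P$ has excess risk at most $2\TV(P,P')$ under $P'$. So $\lambda=\alpha/2$ is always valid. \qed

For contributor-specific randomizers, let $\rho_{i,s}$ be the affinity for contributor $i$. The affinity of all the reports is $\E_s\prod_i\rho_{i,s}\ge1-\sum_i\E_s(1-\rho_{i,s})\ge1-2\nl\Delta(\cM P,\cM P')$. This exceeds $1/2\ge2\sqrt\beta$ when $\Delta\le1/(20\nl)$. So (A1) holds with $\kappa_0=1/(20\nl)$, as claimed after Theorem~\ref{th:main}.

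\section{Proof of Lemma~\ref{lem:decoder}}\label{app:decoder}

On finite measures, $\cE(p;\cdot)$ is nonnegative, positively homogeneous and subadditive. The quantity $\cE(p;A)+\cE(p;B)-\cE(p;A+B)$ does not depend on $p$. Therefore, for all models $p,p'$,
\begin{equation}\label{eq:split}
\cE(p;A)+\cE(p;B)\le\cE(p;A+B)+\cE(p';A)+\cE(p';B).
\end{equation}

Let $\sim$ denote either of the relations in the hypotheses of (A1) and (A2). It is symmetric, and it is preserved by taking the same mixture on both sides. Related distributions are $\alpha$-compatible.

\begin{lemma}\label{lem:transfer}
Let $A\sim A'$ and $B\sim B'$. If $A$ and $B$ are $\gamma$-compatible, then $(3A'+B')/4$ and $(A'+3B')/4$ are $(12\alpha+3\gamma)$-compatible.
\end{lemma}
\begin{proof}
Let $p$ be optimal for $A+B+A'+B'$. We have $(A+B)/2\sim(A'+B')/2$ and $(A'+B)/2\sim(A+B')/2$. Applying \eqref{eq:split} to each of these two ways of splitting the sum shows that
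\[
\cE(p;A+B),\quad\cE(p;A'+B'),\quad\cE(p;A'+B),\quad\cE(p;A+B')
\]
are all at most $4\alpha$. Applying it to $A$ and $B$ then gives $\cE(p;A)+\cE(p;B)\le4\alpha+2\gamma$.

Put $U=3A+B$ and $U'=3A'+B'$. Since $2U+U'=6A+2(A'+B)+(A'+B')$, subadditivity gives $\cE(p;2U+U')\le36\alpha+12\gamma$. Since $U/4\sim U'/4$, some $p'$ has $\cE(p';2U)+\cE(p';U')\le12\alpha$. By \eqref{eq:split}, $\cE(p;U')\le48\alpha+12\gamma$. Exchanging the roles of $A$ and $B$ gives the same bound for $A'+3B'$, with the same $p$. Divide by $4$.
\end{proof}

\begin{lemma}\label{lem:middle}
For all $A,B\in\cN_w$, the distributions $(9A+7B)/16$ and $(7A+9B)/16$ are $210\alpha$-compatible.
\end{lemma}
\begin{proof}
Take chains $A_0,\dots,A_3=A$ and $B_0,\dots,B_3=B$ as in \eqref{eq:chain}. Let $H$ send a pair $(X,Y)$ to $((3X+Y)/4,(X+3Y)/4)$. We claim that the pair $H^t(A_t,B_t)$ is $\gamma_t$-compatible, where $\gamma_0=2\alpha$ and $\gamma_{t+1}=12\alpha+3\gamma_t$.

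For $t=0$, use the parameter $w$. For the inductive step, the components of $H^t(A_t,B_t)$ are related to those of $H^t(A_{t+1},B_{t+1})$, so Lemma~\ref{lem:transfer} applies. Finally, $\gamma_3=210\alpha$, and $H^3(A,B)$ is the pair in the statement.
\end{proof}

We now pass from two distributions to many. Logarithmic losses of this type are familiar from the theory of approximately convex functions~\citep{HU52}. Here only the middle part of each segment is available.

\begin{lemma}\label{lem:many}
Let $P_1,\dots,P_k\in\cN_w$ and $T=\lceil1152\log(k/\alpha)\rceil$. Then
\[
J^*\Bigl(\frac1k\sum_jP_j\Bigr)\le\frac1k\sum_jJ^*(P_j)+210\alpha T+\alpha.
\]
\end{lemma}
\begin{proof}
For a probability vector $\theta$, write $P_\theta=\sum_j\theta_jP_j$. Start from the uniform vector and repeat the following step $T$ times. Draw independent uniform signs $u_j$, and set
\[
y_j=\frac1{16}\Bigl(u_j-\sum_i\theta_iu_i\Bigr),\qquad\theta'_j=\theta_j(1+y_j).
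\]
Then $|y_j|\le1/8$ and $\sum_j\theta_jy_j=0$. The process is a martingale of probability vectors.

The distributions $A=\sum_j\theta_j(1+8y_j)P_j$ and $B=\sum_j\theta_j(1-8y_j)P_j$ lie in $\cN_w$. The signs $u$ and $-u$ lead to $P_{\theta'}=(9A+7B)/16$ and $P_{\theta'}=(7A+9B)/16$, respectively, and the average of these two is $P_\theta$. Evaluating at $P_\theta$ the common model given by Lemma~\ref{lem:middle}, we obtain
\begin{equation}\label{eq:step}
J^*(P_\theta)\le\E[J^*(P_{\theta'})\mid\theta]+210\alpha.
\end{equation}

Next let $\Phi(\theta)=\sum_{i<j}\sqrt{\theta_i\theta_j}$. For $i\ne j$,
\begin{align*}
\sqrt{(1+y_i)(1+y_j)}&=1+\frac{y_i+y_j}2-\frac{(y_i-y_j)^2}{2(\sqrt{1+y_i}+\sqrt{1+y_j})^2}\\
&\le1+\frac{y_i+y_j}2-\frac{(y_i-y_j)^2}9.
\end{align*}
Since $\E y_i=0$ and $\E(y_i-y_j)^2=1/128$, each step multiplies $\E\Phi$ by at most $1-1/1152$. Initially $\Phi\le k$, so $\E\Phi\le\alpha$ after $T$ steps.

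For any $\theta$ we have $1-\max_j\theta_j\le\Phi(\theta)$. Using an optimal parameter for the heaviest component therefore gives $J^*(P_\theta)\le\sum_j\theta_jJ^*(P_j)+\Phi(\theta)$. Apply this to the final vector, take expectations, and add \eqref{eq:step} over the $T$ steps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:decoder}]
Let $\xi$ be a finitely supported distribution on $\cN_w$, with mean $\bar P$. Let $\hat P$ be the average of $k=\lceil(R+1)/\alpha^2\rceil$ independent draws from $\xi$. By Hoeffding's lemma, for $t>0$,
\[
\E\sum_v\pi(v)\exp\bigl(t(J(v;\bar P)-J(v;\hat P))\bigr)\le e^{t^2/(8k)}.
\]
The parameters with $\cE(v;\hat P)\le2\alpha$ have $\pi$-mass at least $e^{-R}$. Each of them satisfies $J(v;\bar P)-J(v;\hat P)\ge J^*(\bar P)-J^*(\hat P)-2\alpha$. Jensen's inequality, with $t=(R+1)/\alpha$, now gives
\begin{equation}\label{eq:sample}
J^*(\bar P)-\E J^*(\hat P)\le2\alpha+\frac Rt+\frac t{8k}\le4\alpha.
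\end{equation}
Combining this with Lemma~\ref{lem:many},
\[
\min_p\E_{P\sim\xi}\,\cE(p;P)=J^*(\bar P)-\E_{P\sim\xi}J^*(P)\le210\alpha T+5\alpha=:G.
\]
The expectation on the left is affine in $p$ and in $\xi$, and $p$ ranges over a finite-dimensional simplex. The minimax theorem gives one $p_w$ that achieves the bound for every $\xi$, in particular for every point mass. Finally, $T=O(\log\frac{R+2}\alpha)$.
\end{proof}

\section{Proof of Lemma~\ref{lem:tests}}

If $\cB_{w,v}$ is empty, take $g=0$ and $\tau=\kappa/2$. Otherwise define
\[
\Psi_g(P,P')=\int g^-dP'-\int g^+dP=\int g\,(d\mu'-d\mu)-\int g^2\,(d\mu+d\mu'),
\]
where $\mu=\cM P$ and $\mu'=\cM P'$. The pointwise maximizer is $g=\frac12(d\mu'-d\mu)/(d\mu+d\mu')$. It takes values in $[-1/2,1/2]$, and the maximum is $\Delta(\mu,\mu')$.

Consider the convex set of pairs
\[
(P_1,P_2)=\Bigl(\frac{P+\lambda Q}{1+\lambda},\frac{P'+\lambda Q'}{1+\lambda}\Bigr),\qquad P\in\cC_w,\quad P'\in\cB_{w,v},
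\]
where $Q$ and $Q'$ are arbitrary distributions. Every such pair has $\Delta(\cM P_1,\cM P_2)>\kappa_0$. Otherwise $P,P_1,P_2,P'$ would be a chain as in \eqref{eq:chain}, and $P'$ would lie in $\cN_w$.

Let $\nu$ dominate the laws of the reports. The functions with $|g|\le1/2$ form a weakly compact convex subset of $L^2(\nu)$. On this set, $g\mapsto\Psi_g(P_1,P_2)$ is concave, and it is norm continuous by bounded convergence. It is therefore weakly upper semicontinuous. Since $\Psi_g$ is affine in the pair, the minimax theorem gives one $g$ with $\Psi_g(P_1,P_2)\ge\kappa_0$ for all the pairs above.

Put
\[
\Gamma=\inf_{P\in\cC_w,\,P'\in\cB_{w,v}}\Psi_g(P,P'),\qquad\Sigma=\sup_{z,z'}\bigl(g^+(z)-g^-(z')\bigr)\ge0.
\]
Taking $Q$ and $Q'$ to be point masses shows that $\Gamma\ge\kappa_0+\lambda\Sigma$. Let $t=\kappa/\Gamma\le1$. Then $(tg)^+\le tg^+$ and $(tg)^-\ge tg^-$. After replacing $g$ by $tg$, we therefore have $\Gamma\ge\kappa$ and $\Sigma\le\kappa/\lambda$. The second inequality is (iii). The first gives (i) and (ii) with $\tau=\sup_{P\in\cC_w}\int g^+dP+\kappa/2$. \qed

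\section{Proof of Theorem~\ref{th:privacy}}

Fix a contributor $i$ and all the other reports. Her report enters Algorithm~\ref{al:learn} only through the array $u_{w,v}=g_{w,v}(\tilde z_i)\in[-1/2,1/2]$. Let $\omega_w(u)$ be the probability of selecting $w$, and let $\omega_w(0)$ be the value of the same formula at the zero array.

We can write $\Omega_w(u)=\Omega_w(0)e^{-X_w}$ with $X_w=\log\sum_vr_w(v)e^{u_{w,v}}$. Here $r_w$ is a probability vector that does not depend on $u$. It has one extra coordinate for the constant $1$ in the denominator of $\Omega_w$, on which we set $u_{w,v}=0$. Define
\[
a_w=\sum_vr_w(v)u_{w,v},\qquad b_w=\sum_vr_w(v)u_{w,v}^2,
\]
and let $\bar a$ and $\bar b$ be their averages under the weights $\omega_w(0)$.

By Jensen's inequality and $e^u\le1+u+u^2$,
\[
a_w\le X_w\le a_w+b_w,\qquad e^{-X_w}\le\sum_vr_w(v)e^{-u_{w,v}}\le1-a_w+b_w.
\]
Hence the normalizer $Z=\sum_w\omega_w(0)e^{-X_w}$ satisfies $|\log Z+\bar a|\le\bar b$. Fix $w$, and let $y=\log(\omega_w(u)/\omega_w(0))=-X_w-\log Z$. Then
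\[
|y|\le1,\qquad|y-(\bar a-a_w)|\le b_w+\bar b.
\]
We have $|a_w|\le\sqrt{b_w}$ and $b_w\le\sqrt{b_w}/2$, and likewise for the averages. So $y^2\le\frac92(b_w+\bar b)$, and
\begin{equation}\label{eq:second}
\bigl|e^y-1-(\bar a-a_w)\bigr|\le\tfrac{11}2(b_w+\bar b).
\end{equation}

Let $\E_z$ denote expectation over $\tilde z_i\sim\cM(z)$, and put $\sigma=\kappa/\lambda$. By (iii), every entry of the array satisfies $|\E_zu_{w,v}-\E_{z'}u_{w,v}|\le\sigma$ and $\E_zu_{w,v}^2\le\sigma/2$. These bounds pass to $a_w,\bar a$ and to $b_w,\bar b$, which are averages with fixed weights. By \eqref{eq:second},
\[
\E_ze^y-\E_{z'}e^y\le2\sigma+11\sigma.
\]
Since $\E_{z'}e^y\ge1/e$,
\[
\frac{\E_z\,\omega_w(u)}{\E_{z'}\,\omega_w(u)}\le1+13e\sigma\le e^{36\sigma}\le e^\epsilon.
\]
This holds for every $w$ and every value of the other reports. The published model is a fixed function of $\hat w$. \qed

\section{Proof of Theorem~\ref{th:main}}

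\begin{proof}[Proof of Lemma~\ref{lem:utility}]
The reports are independent, with $\E_ze^{g}\le1+g^+(z)$ and $\E_ze^{-g}\le1-g^-(z)$. Put $\eta=e^{-n\kappa/2}$. In both settings of the lemma, (i) and (ii) give
\[
\E e^{S_{w,v}}\le\eta\quad\text{if }P\in\cC_w,\qquad\E e^{-S_{w,v}}\le\eta\quad\text{if }P\in\cB_{w,v}.
\]
Let $\cG=\{w:P\in\cC_w\}$, so that $\pi(\cG)\ge e^{-R}$, and let $\pi_\cG$ be $\pi$ conditioned on $\cG$.

Call $w$ bad if $\cE(p_w;P)>G+2\alpha$. For a bad $w$ we have $P\in\cB_{w,v}$ for all $v\in\cG$. By Jensen's inequality,
\[
\Omega_w\le\frac{\pi(w)e^R}{\sum_v\pi_\cG(v)e^{S_{w,v}}}\le\pi(w)e^R\sum_v\pi_\cG(v)e^{-S_{w,v}}.
\]
So the expected total weight of the bad parameters is at most $e^R\eta$.

Let $Y=\sum_{w,v}\pi_\cG(w)\pi(v)e^{S_{w,v}}$. Then $\E Y\le\eta$, and Jensen's inequality gives $\sum_w\Omega_w\ge e^{-R}/(1+Y)$. A bad parameter is therefore selected with probability at most $\Pr[Y>1]+2e^R\cdot e^R\eta\le3e^{2R}\eta$.
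\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Take $\kappa_0$ and $\lambda$ from Lemma~\ref{lem:twopoint}. Model privacy is Theorem~\ref{th:privacy}.

If $\lambda=1$, every $\cN_w$ contains all distributions, so every possible output has excess risk at most $G$. Otherwise $\lambda=L/(4\epsilon\nc)$. Since $\epsilon\lambda/36\le1/4$,
\[
\frac1\kappa\le\frac{20\nl}L+\frac{36}{\epsilon\lambda}=\frac{20\nl+144\nc}L.
\]
By Lemma~\ref{lem:utility}, the failure probability is at most $\beta$ once $n\ge(2/\kappa)(2R+L+\log3)$. This is the stated bound. Without a curator, use $\lambda=\alpha/2$ in the same calculation.
\end{proof}

\section{Proof of Corollary~\ref{cor:lip}}

We may assume $\alpha\le1/2$. Replace $\cW$ by an $\alpha$-net of size at most $(5/\alpha)^d$. Rounding the output of the given protocol makes it $(2\alpha,1/16)$-accurate for the net. By Lemma~\ref{lem:twopoint}, conditions (A1) and (A2) hold at accuracy $2\alpha$ with $\kappa_0=\Omega(1/\nl)$ and $\lambda=\alpha$. Theorem~\ref{th:privacy} and Lemma~\ref{lem:utility} give the first claim, because the optimal risks over the net and over $\cW$ differ by at most $\alpha$.

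In the convex case we can use $k=\lceil\alpha^{-2}\rceil$ in the proof of Lemma~\ref{lem:decoder}. Run online gradient descent on the functions $J(\cdot;P_j)$, where $P_1,\dots,P_k$ are the draws from $\xi$. For convex $1$-Lipschitz functions on a set of bounded diameter, its average regret is $O(k^{-1/2})$~\citep{Zin03}. Its $j$th iterate is independent of $P_j$, so the expected loss of that iterate is at least the optimal risk under $\bar P$. This proves \eqref{eq:sample} with right-hand side $O(\alpha)$, first over $\cW$ and hence over the net. It follows that $G=O(\alpha\log\frac5\alpha)$. Publishing the mean of $p_{\hat w}$ does not increase the risk. \qed

\section{Proof of Theorem~\ref{th:lower}}

The construction uses lines over a finite field, which also underlie lower bounds of \citet{FX14} and \citet{Feldman17}. Part (b) combines the leftover hash argument~\citep{ILL89} with a packing argument~\citep{HT10}. The packing argument must be modified because privacy concerns the examples and not the reports.

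\subsection*{The loss}
Let $d_0=\lfloor d/2\rfloor$, and let $q$ be the largest power of two with $32\log q\le d_0$. Thus $\log q=\Theta(d)$. Choose two families of unit vectors in $\mathbb{R}^{d_0}$, namely $\{e_{j,a}\}$ for $j\in\{1,\dots,d\}$, $a\in\mathbb{F}_q$ and $\{u_v\}$ for $v\in\mathbb{F}_q$, with pairwise distances at least $1$ within each family. They exist by a union bound: each family has at most $q^2\le e^{d_0/16}$ members, and two random normalized sign vectors have inner product above $1/2$ with probability at most $e^{-d_0/8}$.

A parameter is a pair $(w,w')$ of points in the unit ball of $\mathbb{R}^{d_0}$. An example is either a \emph{pointer} $(j,a)$ or a \emph{table} $T=(T_1,\dots,T_d)$ of affine functions $\mathbb{F}_q\to\mathbb{F}_q$. With $c_0=10^{-3}$, define
\begin{align*}
\ell\bigl((w,w'),(j,a)\bigr)&=\tfrac12\bigl(1-\ip{e_{j,a}}{w}\bigr),\\
\ell\bigl((w,w'),T\bigr)&=\tfrac12\max_{j,a}\Bigl[\ip{e_{j,a}}{w}-1+c_0\bigl(1-\ip{u_{T_j(a)}}{w'}\bigr)\Bigr]_+ .
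\end{align*}
This loss is convex and $1$-Lipschitz, with values in $[0,1]$. The term $(j,a)$ of the maximum can be positive only if $\ip{e_{j,a}}{w}>1-2c_0$, and then $\|w-e_{j,a}\|<0.07$.

\subsection*{Proof of (a)}
The curator runs the exponential mechanism with the empirical risk on an $(\alpha/4)$-net. By Hoeffding's inequality and a union bound, $O((d\log(2/\alpha)+L)/\alpha^2)$ examples suffice.

In the local protocol, a contributor draws $j$ uniformly. She sets $y=T_j$ if she holds a table, and lets $y$ be her pointer otherwise. With probability $1/q$ she replaces $y$ by a uniform choice among its at most $2q^2$ possible values. She reports $(j,y)$. Likelihood ratios are at most $2q^3\le e^d$, so this is $d$-locally private. The replacement changes each mean and risk used below by at most $2/q$, which is negligible because $\alpha\ge1/d$.

Let $\bar e$ be the expectation of the vector that equals $e_{j,a}$ on a pointer $(j,a)$ and $0$ on a table. Twice the risk is a constant, minus $\ip{\bar e}{w}$, plus a nonnegative contribution from the tables. From $O(L/\alpha^2)$ reports, the database obtains an empirical mean $\hat e$ with $\|\hat e-\bar e\|\le\alpha/100$, except with probability $\beta/3$. If $\|\hat e\|\le\alpha$, it outputs $(0,0)$, whose excess risk is at most $\|\bar e\|/2\le\alpha$.

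Otherwise $\|\bar e\|\ge0.99\alpha$. Let $e_{j,a}$ be the member of its family nearest to $\hat e/\|\hat e\|$. Let $\ell'\le\ell$ be the convex loss that keeps only the term $(j,a)$ in the maximum. It can be evaluated from any report with index $j$. Among $O(dL/\alpha^2)$ further reports, $\Omega(L/\alpha^2)$ have this index, except with probability $\beta/3$.

With $m$ samples of a convex Lipschitz loss on a bounded domain, averaged stochastic gradient descent has excess risk $O(\sqrt{L/m})$ with probability $1-\beta/3$~\citep{NJLS09}. With suitable constants, it therefore finds $(\hat w,\hat w')$ whose excess risk for $\ell'$ is at most $\alpha/1000$. The database outputs this parameter.

The parameter $((1-2c_0)\bar e/\|\bar e\|,0)$ has no table loss. Comparing with it gives
\[
\ip{\bar e}{\hat w}\ge(1-2c_0)\|\bar e\|-\alpha/500\ge0.995\|\bar e\|.
\]
So $\hat w$ is within $0.1$ of $\bar e/\|\bar e\|$, which is within $0.02$ of $\hat e/\|\hat e\|$. If a term $(j',a')$ is positive at the output, then $e_{j',a'}$ is within $0.19$ of $\hat e/\|\hat e\|$, and hence $(j',a')=(j,a)$. Thus $\ell=\ell'$ at the output. Since $\ell'\le\ell$ everywhere, its excess risk for $\ell$ is at most $\alpha/1000$.

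\subsection*{Proof of (b)}
Let $P_{j,a}$ be the equal mixture of the pointer $(j,a)$ and a uniform table. Let $P_{j,a,v}$ be the same mixture with the table conditioned on $T_j(a)=v$. Under $P_{j,a,v}$, the parameter $(e_{j,a},u_v)$ has risk $0$, and every $(w,w')$ has risk at least $c_0(1-\ip{u_v}{w'})/4$.

By convexity we may replace the published model by its mean. Excess risk at most $10^{-5}$ then implies the event $E_v=\{\|w'-u_v\|<1/2\}$. These events are disjoint, and $E_v$ has probability at least $3/4$ under $P_{j,a,v}$.

\emph{Step 1: few reports are relevant.} Fix the seed and a contributor. Let $Y$ be her report on a uniform table. The entries are independent and the randomizer is $d$-locally private, so the mutual informations satisfy $\sum_jI(T_j;Y)\le I(T;Y)\le d$.

Let $f$ be the posterior law of $T_j$ given $Y$, on the $q^2$ affine functions. Let $f_0$ be its restriction to the functions of mass at most $q^{-3/2}$, and let $|f_0|$ be the total mass of $f_0$. The function $x\log x-x+1$ is nonnegative, and it is at least $(x/4)\log q$ when $x>\sqrt q$. Hence
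\[
1-|f_0|\le\frac{4\,\mathrm{KL}(f\,\|\,\text{uniform})}{\log q}.
\]
Two distinct affine functions agree on at most one point. For uniform $a$, this gives
\[
\E_a\sum_v\bigl(f_0\{T_j(a)=v\}-|f_0|/q\bigr)^2\le\|f_0\|_2^2\le q^{-3/2}.
\]
By Cauchy--Schwarz, the posterior of $T_j(a)$ is, on average over $a$ and $Y$, within total variation $4I(T_j;Y)/\log q+q^{-1/4}$ of uniform. Since $T_j(a)$ is uniform, Bayes' rule shows that this average equals the average over $a,v$ of the total variation between the law of $Y$ given $T_j(a)=v$ and the law of $Y$.

Let $t(j,a,v)$ be the sum, over the $n$ contributors, of the total variation between their report laws under $P_{j,a,v}$ and $P_{j,a}$, averaged over the seed. For large $d$, the average of $t$ over $(j,a,v)$ is at most $t_0=5n/\log q$. So there is a pair $(j,a)$ for which at least $q/2$ values of $v$ have $t(j,a,v)\le2t_0$. Fix this pair and one such $v$.

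\emph{Step 2: few relevant reports contradict privacy.} For a given seed and contributor, let $\mu_v$ and $\mu_0$ be the report laws under $P_{j,a,v}$ and $P_{j,a}$. Write
\[
\mu_v=(\mu_v\wedge\mu_0)+(\mu_v-\mu_0)_+,
\]
and mark a report when it is drawn from the second part. The expected number of marks is $t(j,a,v)\le2t_0$. By Markov's inequality, with probability at least $1/2$ under $P_{j,a,v}$, the event $E_v$ occurs and there are at most $8t_0$ marks.

Let $Q_v=(1-1/n)P_{j,a}+(1/n)P_{j,a,v}$. Under $Q_v$, the law of the report dominates the measure
\[
(\mu_v\wedge\mu_0)+\tfrac1n(\mu_v-\mu_0)_+ .
\]
Expanding the product over the contributors gives $\Pr_{Q_v}[E_v]\ge\frac12n^{-8t_0}$. On the other hand, $\TV(Q_v,P_{j,a})\le1/n$, so applying \eqref{eq:group} $n$ times gives $\Pr_{Q_v}[E_v]\le e^2\Pr_{P_{j,a}}[E_v]$.

Summing over the $q/2$ disjoint events yields $(q/4)\,n^{-8t_0}\le e^2$. Therefore
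\[
40\,n\log n\ge(\log q)(\log q-4),
\]
and $n=\Omega(d^2/\log d)$. \qed

\section{Proof of Proposition~\ref{prop:promise}}

Any report has zero risk, and the curator can use the exponential mechanism. For the lower bound, let $\hat w$ be a draw from the published model, and let the common example $z$ be uniformly random. Given the reports, each unreported element lies in $z$ with probability at most $N^{-1/2}$. If the expected risk is at most $1/2$, then $\hat w$ equals one of the reports with probability at least $1/2-N^{-1/2}$.

The joint law of the reports is within total variation $O(n^2/\sqrt N)$ of that of $n$ independent uniform elements, because the two laws agree conditionally on having no repetition. The latter is the law of the reports when the examples $z_1,\dots,z_n$ are independent and uniform. For those examples, therefore, $\Pr[\hat w\in\bigcup_iz_i]\ge1/2-O(n^2/\sqrt N)$.

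Replacing $z_i$ by an independent copy and using privacy gives $\Pr[\hat w\in z_i]\le e/\sqrt N$. Hence $en/\sqrt N\ge1/2-O(n^2/\sqrt N)$, which forces $n=\Omega(N^{1/4})$. \qed

\end{document}
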